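\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathcal{TV}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Acl}{A_{\mathrm{cl}}}
\newcommand{\Gs}{\Gamma_{\mathrm{stat}}}
\newcommand{\Gd}{\Gamma_{\mathrm{drift}}}
\newcommand{\dep}{\operatorname{dep}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Dynamic Regret for Every LQR System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
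\maketitle

\begin{abstract}
We study LQR control of a known system under adversarial disturbances. Regret is measured against sequences of disturbance action policies with total variation at most $C$. \citet{BW22} showed that the worst-case rate is $n^{1/3}C^{2/3}$, up to logarithmic factors and system-dependent constants. We determine both the logarithms and the dependence on the system. For every stabilizable system with positive definite costs, and every large enough policy radius, the minimax regret for large $n$ and $C=o(n)$ is of order
\[
\Gs\log n+\Gd^{2/3}\,n^{1/3}C^{2/3}.
\]
Here $\Gs$ and $\Gd$ are explicit functions of the closed-loop resolvent, and the implied factors depend only on the dimensions of the policy parameter. The upper bound is attained by a proper, strongly adaptive, polynomial-time controller that does not know $C$. Its main component is a reduction that learns from each part of the regression label as soon as that part becomes available. The lower bound tunes the disturbances to the given system.
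\end{abstract}

\section{Introduction}
In the nonstochastic linear quadratic regulator (LQR) problem, an agent steers the system
\[
x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_1=0,
\]
for $n\ge2$ rounds. It sees $x_t\in\R^{d_x}$, chooses $u_t\in\R^{d_u}$ and pays $\ell(x_t,u_t)=x_t^TR_xx_t+u_t^TR_uu_t$. An adversary picks the disturbances subject to $\|w_t\|\le1$, where unmarked vector norms are Euclidean. All four matrices are known. We assume that $(A,B)$ is stabilizable, $B\neq0$ and $R_x,R_u\succ0$. The benchmark class is the one used by \citet{Ag19}, \citet{FS20} and \citet{BW22}.

\begin{definition}[Disturbance action policies]
Let $\phi_t=(w_{t-1},\dots,w_{t-m})\in\R^{md_x}$, with $w_t=0$ for $t\le0$. A matrix $M=[M^{[1]},\dots,M^{[m]}]\in\R^{d_u\times md_x}$ defines the policy $u_t=-K_\infty x_t-M\phi_t$, where $K_\infty$ is the Riccati gain of Section~\ref{sec:prelim}. For $R>0$ and $\gamma\in(0,1]$, the policy class is
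$\mathcal M=\{M:\|M^{[j]}\|_{\rm op}\le R\gamma^{j-1}\text{ for all }j\}$.
\end{definition}

For $M_{1:n}\in\mathcal M^n$, let $(x_t^M,u_t^M)$ be the trajectory obtained by using $M_t$ in round $t$, under the same disturbances. On a window $I=[t_0,t_1]\subseteq[n]$, the dynamic regret and the total variation are
\[
\Reg_I(M_{1:n})=\sum_{t\in I}\big(\ell(x_t,u_t)-\ell(x_t^M,u_t^M)\big),\qquad
\TV(M_I)=\sum_{t=t_0+1}^{t_1}\|M_t-M_{t-1}\|_F .
\]
Using an $\ell_1$ norm here, as \citet{BW22} do, changes only dimension factors. The minimax regret is
\[
\mathcal V_n(C)=\inf_{\text{controllers}}\ \sup_{w_{1:n}}\ \sup_{\TV(M_{1:n})\le C}\E\,\Reg_{[n]}(M_{1:n}),
\]
where the infimum ranges over all causal, possibly randomized, controllers.

\citet{BW22} proved that $\mathcal V_n(C)=\tilde O(n^{1/3}C^{2/3}\vee1)$, and gave one two-dimensional system on which this is tight up to logarithms. Their controller waits $h$ rounds before it learns from a decision, where $h$ is at least of the order of the closed-loop mixing time multiplied by $\log n$. The wait costs a factor $h^{2/3}$, in addition to the logarithms of the regression algorithm. This leaves open how hard a \emph{given} system is, and whether any of these factors is necessary.

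\textbf{Proper learning.} A controller is proper if in each round $u_t=-K_\infty x_t-M\phi_t$ for some $M\in\mathcal M$. This models limits on the admissible inputs. Our controller is proper. Our lower bound also covers improper controllers.

Our contributions are the following.
\begin{itemize}
\item We give a proper algorithm for non-stationary linear regression when each label arrives in installments with different delays (Theorem~\ref{thm:delay}).
\item We obtain an LQR controller with regret $O(\log n+|I|^{1/3}\TV(M_I)^{2/3})$ on every window $I$. The second term has no logarithm (Corollary~\ref{cor:lqr}).
\item We prove a lower bound for every system (Theorem~\ref{thm:lb}). It matches the upper bound in $n$, in $C$ and in the system, up to factors that depend only on $(m,d_x,d_u)$. This is the main result (Corollary~\ref{cor:minimax}).
\end{itemize}

\textbf{Notes on novelty and impact.} A better regression algorithm alone cannot give these bounds through the earlier reduction, because the factor $h^{2/3}$ comes from the reduction. We run separate learners for each delay scale and merge their outputs by a regularized weighted median. A long delay is then charged only for the part of the label that really arrives late. The gain can be an arbitrarily large factor (Remark~\ref{rmk:example}). For the lower bound we use a disturbance that rotates at a frequency chosen for the system and changes sign at random times. The two arguments produce different constants, and an inequality for weighted Hankel matrices shows that they agree up to a power of $d_x$. We do not determine the optimal dependence on the dimensions.

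Section~\ref{sec:prelim} rewrites LQR as regression and defines the system constants. Section~\ref{sec:lit} covers earlier work. Section~\ref{sec:reg} treats the regression problem, and Section~\ref{sec:lqr} returns to control. Appendix~\ref{app:known} lists the known facts we use. Appendix~\ref{app:proofs} contains the proofs.

\section{Preliminaries}\label{sec:prelim}
We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$, and $\|x\|_P^2=x^TPx$. Let $P\succ0$ be the stabilizing solution of the Riccati equation
$P=A^TPA+R_x-A^TPB(R_u+B^TPB)^{-1}B^TPA$. Put
\[
\Sigma=R_u+B^TPB,\qquad K_\infty=\Sigma^{-1}B^TPA,\qquad \Acl=A-BK_\infty .
\]
Fix orthonormal eigenvectors $o_1,\dots,o_{d_u}$ of $\Sigma$, with eigenvalues $\lambda_i$. Any input can be written as $u_t=-K_\infty x_t-q_t$. Define the prediction $v_t\in\R^{d_u}$ and the label $y_t\in\R^{d_u}$ by
\begin{equation}\label{eq:vy}
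v_t[i]=\sqrt{\lambda_i}\,o_i^Tq_t,\qquad
y_t[i]=\sum_{k\ge0}\ip{g_{i,k}}{w_{t+k}},\qquad
g_{i,k}=\lambda_i^{-1/2}P\Acl^kBo_i .
\end{equation}
The vectors $g_{i,k}$ decay geometrically in $k$. The next identity is an untruncated form of the reduction of \citet{FS20}.

\begin{proposition}\label{prop:id}
Let $(w_t)_{t\ge1}$ be any infinite sequence in the unit ball, and let $\nu_t=P^{-1}\sum_{k\ge0}(\Acl^T)^{k+1}Pw_{t+k}$. Along every trajectory,
\[
\ell(x_t,u_t)+\|x_{t+1}+\nu_{t+1}\|_P^2-\|x_t+\nu_t\|_P^2=\|v_t-y_t\|^2+c_t(w),
\]
where $c_t(w)$ depends only on the disturbances and $c_t(0)=0$.
\end{proposition}

Let $F_i(z)=\sum_{k\ge0}g_{i,k}z^{k+1}$ for complex $z$. Our system constants are
\begin{gather}
\Gamma_i=\max_{|z|<1}(1-|z|^2)\|F_i'(z)\|^2
=\frac1{\lambda_i}\max_{|z|<1}(1-|z|^2)\big\|P(I-z\Acl)^{-2}Bo_i\big\|^2,\label{eq:Gamma}\\
\Gs=\max_i\Gamma_i,\qquad \Gd=\max_i\sqrt{\lambda_i}\,\Gamma_i,\qquad
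R_0=\sum_{k\ge0}\|\Sigma^{-1}B^T(\Acl^T)^kP\|_{\rm op}.\nonumber
\end{gather}
The last three are positive because $B\ne0$. The number $R_0$ bounds $\|q_t\|$ for the clairvoyant choice $v_t=y_t$.

\section{Related work}\label{sec:lit}
\textbf{Online control.} \citet{Ag19} introduced regret minimization under adversarial disturbances through disturbance action policies. Polylogarithmic static regret is due to \citet{FS20} for LQR and to \citet{Si20} for strongly convex costs. \citet{Xu26} gives fast static rates for general policy classes. For dynamic regret, \citet{ZYWZ} obtain $\tilde O(\sqrt{n(1+C)})$ under convex costs. The work closest to ours is \citet{BW22}. Their lower bound uses $A=0$ and $R_u=0$, and its proof gives the order $n^{1/3}C^{2/3}/(\log n)^{1/3}$. We borrow from it the idea of fitting the comparator to the noise, block by block. Regret-optimal control \citep{GH20,SGLH} also yields system-specific answers. There the benchmark is the clairvoyant controller, and regret scales with the disturbance energy.

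\textbf{Dynamic regret minimization in online learning.} The rate $\tilde O(n^{1/3}C^{2/3})$ for exp-concave losses in $\R^d$ is due to \citet{BW21}. Its dimension factor was later reduced to $d$ \citep{ZZS25}, to $d^{2/3}$ \citep{Wa26,WZZ26}, and to the optimal $d^{1/3}$ \citep{Li26}. The last bound is $O(d\log^2n+d^{1/3}(\log n)^{4/3}n^{1/3}C^{2/3})$. When any of these results is applied to LQR as in \citet{BW22}, its two terms are multiplied by $h$ and $h^{2/3}$. Our base learner has the factor $d^{2/3}$ and no logarithm in the second term. Its analysis uses an unbiased, piecewise constant random comparator, as in \citet{Wa26}. We build that comparator over dyadic scales, in the spirit of chaining \citep{RS14,GG15}.

\textbf{Delays and constraints.} Running copies of a learner in rotation is the standard treatment of a fixed delay \citep{WO02,JGS13}. We use it within each delay scale. The sign correction in our median step is related to the constraint reduction of \citet{CO18}.

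\textbf{Strongly adaptive regret minimization.} Restarts in exponential weights go back to \citet{HW98} and \citet{HS07}. \citet{ZZS25} use them with Gaussian priors, and our base learner belongs to this family. Its restart probabilities vary with time, and its restart distributions are fitted to recent predictions.

\section{Non-stationary linear regression with labels in installments}\label{sec:reg}
The label in \eqref{eq:vy} is revealed gradually. We first solve a scalar problem without delays, and then combine copies of the solution.

\subsection{One-sided regression framework}
Fix $X,b,r>0$. Each of at most $n$ rounds proceeds as follows.
\begin{itemize}
\item Nature shows $\phi_t\in\R^d$ with $\|\phi_t\|\le X$.
\item The learner announces a threshold $a_t\in\R$.
\item Nature shows numbers $v_t,e_t$ with $|v_t|\le bX$, $|e_t|\le r$ and $e_t(v_t-a_t)\ge0$.
\end{itemize}
For comparators with $\|\theta_t\|\le b$, put $\delta_t=\ip{\theta_t}{\phi_t}-v_t$. The learner wants to keep $\sum_t(2e_t\delta_t-\delta_t^2)$ small. This is the square-loss regret of the predictions $v_t$ on the labels $v_t+e_t$. The learner does not choose $v_t$. It only constrains the sign of the error $e_t$.

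Divide $a_t,v_t,e_t$ by $4r$, divide $\phi_t$ by $X$, multiply $\theta_t$ by $X/(4r)$, and replace $b$ by $\max\{1,bX/(4r)\}$. After this rescaling we have
\begin{equation}\label{eq:norm}
X=1,\qquad r=1/4,\qquad b\ge1 .
\end{equation}

\subsection{The Algorithm}
Assume \eqref{eq:norm}. The learner keeps one \emph{thread} for each start time $t_0\in[n]$ and each power of two $L\in[1,n]$. Within a thread, number the rounds $s=0,1,\dots$ from $t_0$. Set $\dep(s)=0$ if $L$ divides $s$. Otherwise set $\dep(s)=l$, where $s$ is an odd multiple of $L2^{-l}$. The restart probability is $\alpha_s=4^{-\dep(s)}$. Define
\[
Q_s(\theta)=\frac{\|\theta\|^2}{b^2}+\sum_{0\le t<s}e^{-(s-t)/L}(\ip{\theta}{\phi_t}-v_t)^2,\qquad
\Lambda_s=\frac{I}{b^2}+\sum_{0\le t<s}e^{-(s-t)/L}\phi_t\phi_t^T ,
\]
and let $\hat\theta_s$ minimize $Q_s$. With $J=\lceil\log_2(26n^3b^2)\rceil$, the restart measure is
\[
\Pi_s=\sum_{j=0}^J2^{-j-1}\,\mathcal N(\hat\theta_s,2^j\Lambda_s^{-1}).
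\]
Let $\clip$ be the projection onto $[-1,1]$, and let $|W|$ be the total mass of a measure $W$. The learner is given in Figure~\ref{fig:base}.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{13.5cm}
\textbf{WarmShare.} Each thread holds a measure $W$ on $\R^d$, which has mass $1$ until the thread starts. In round $t$, using only the threads with $t_0\le t$:
\begin{enumerate}
\item In each thread set $W\leftarrow(1-\alpha_s)W+\alpha_s|W|\,\Pi_s$, where $s=t-t_0$.
\item Announce a root $a_t$ of the function $a\mapsto\sum_{\rm threads}\int\clip(\ip{\theta}{\phi_t}-a)\,W(d\theta)$.
\item Receive $v_t,e_t$. Multiply each $W$ by $e^{h_t(\theta)}$, where
\[
h_t(\theta)=2e_t(\ip{\theta}{\phi_t}-v_t)-\tfrac12(\ip{\theta}{\phi_t}-v_t)^2 .
\]
\end{enumerate}
\end{minipage}}
\caption{The learner for one-sided regression.}\label{fig:base}
\end{figure}

The function in Step 2 is continuous and nonincreasing, and it takes both signs, so a root exists. Each $W$ is a mixture of at most $n(J+1)$ Gaussians, with closed-form updates.

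\subsection{Main Results}
\begin{theorem}\label{thm:base}
Let $I$ be a window of $T$ rounds. Let $(\theta_t)_{t\in I}$ satisfy $\|\theta_t\|\le b$ and have Euclidean path length $C$. Then WarmShare guarantees
\[
\sum_{t\in I}(2e_t\delta_t-\delta_t^2)\ \lesssim\ r^2d\log\Big(n+\frac{nbX}{r}\Big)+(r^2dXC)^{2/3}\,T^{1/3}.
\]
\end{theorem}

\begin{proof}[Proof sketch]
The sign constraint keeps the total mass from growing. This bounds the gain of any piecewise constant comparator by the cost of its restarts. We replace $\theta_t$ by an unbiased random sequence whose restarts are mostly at small depth, so their times are cheap to encode. The new value at a restart is also cheap, unless the recent $v_t$ were far from the comparator. In that case the terms $-\delta_t^2$ pay for it.
\end{proof}

\subsection{Linear regression with delayed installments}
Let $\mathcal D\subset\R^{d_u\times d}$ be compact and convex, and suppose that row $i$ of each member has norm at most $b_i$. In round $t$ the learner sees $\phi_t$, with $\|\phi_t\|\le X$, and plays $v_t\in\mathcal K_t=\{\Theta\phi_t:\Theta\in\mathcal D\}$. Its loss is $\|v_t-y_t\|^2$, where
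\[
y_t[i]=\sum_{l=0}^{\lceil\log_2n\rceil}y_t^{i,l},\qquad |y_t^{i,l}|\le\sigma_{i,l}.
\]
The installment $y_t^{i,l}$ is revealed before round $t+2^l$. The learner knows the bounds $\sigma_{i,l}$ and numbers $\mu_i\ge\sum_l2^{l/2}\sigma_{i,l}$. From now on we omit pairs with $\sigma_{i,l}=0$ and rows with $\mu_i=0$ from sums over installments and from regret bounds. Put
\[
\beta_{i,l}=2^{l/2}\sigma_{i,l}/\mu_i,\qquad r_{i,l}=2\sigma_{i,l}/\beta_{i,l}=2^{1-l/2}\mu_i .
\]

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{13.5cm}
\textbf{DelayMedian.} For each $(i,l)$, keep $2^l$ copies of WarmShare with parameters $(X,b_i,r_{i,l})$. In round $t$:
\begin{enumerate}
\item For each $(i,l)$, show $\phi_t$ to copy number $t\bmod2^l$ and get its threshold $a_t^{i,l}$.
\item Play the minimizer $v_t$ over $v\in\mathcal K_t$ of
$\ \frac12\|v\|^2+\sum_{i,l}\sigma_{i,l}\,|v[i]-a_t^{i,l}|$.
Record subgradients $\varsigma_t^{i,l}$ of $|\cdot|$ at $v_t[i]-a_t^{i,l}$ that certify optimality:
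\begin{equation}\label{eq:kkt}
\sum_i\Big(v_t[i]+\sum_l\sigma_{i,l}\varsigma_t^{i,l}\Big)(v[i]-v_t[i])\ge0\quad\text{for all }v\in\mathcal K_t .
\end{equation}
\item When $y_t^{i,l}$ arrives, send $v_t[i]$ and $e_t^{i,l}=(y_t^{i,l}+\sigma_{i,l}\varsigma_t^{i,l})/\beta_{i,l}$ to the copy used in Step 1.
\end{enumerate}
\end{minipage}}
\caption{Reduction from labels in installments to one-sided regression.}\label{fig:median}
\end{figure}

\begin{theorem}\label{thm:delay}
Let $I$ be a window and let $\Theta_t\in\mathcal D$. Let $C_i$ be the Euclidean path length of row $i$ of $\Theta_t$ on $I$. Then DelayMedian (Figure~\ref{fig:median}) guarantees
\[
\sum_{t\in I}\big(\|v_t-y_t\|^2-\|\Theta_t\phi_t-y_t\|^2\big)\ \lesssim\
\sum_i\Big[\mu_i^2d\log\Big(n+\frac{nb_iX}{\mu_i}\Big)+(\mu_i^2dXC_i)^{2/3}|I|^{1/3}\Big].
\]
\end{theorem}

A round requires polynomially many Gaussian updates, the roots of $O(d_u\log n)$ monotone scalar functions, and one convex program. As is customary for projection steps, we treat the roots and the convex program as solved exactly.

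\section{Instantiation for the LQR problem}\label{sec:lqr}
Set $w_t=0$ for $t>n$. Let $y_t^{i,l}$ collect the terms of \eqref{eq:vy} with $2^{l-1}<k+1\le2^l$, and put
\[
\sigma_{i,l}=\sum_{k:\ 2^{l-1}<k+1\le2^l}\|g_{i,k}\|,\qquad \mu_i=\sum_{l\ge0}2^{l/2}\sigma_{i,l}.
\]
Let $\mathcal D$ consist of the matrices with rows $\sqrt{\lambda_i}\,o_i^TM$, for $M\in\mathcal M$. Our controller runs DelayMedian and converts $v_t$ to $u_t$ through \eqref{eq:vy}. It is deterministic and proper.

\begin{corollary}\label{cor:lqr}
There is a constant $\kappa$, depending only on the system and $\mathcal M$, such that for all disturbances, all windows $I$ and all $M_{1:n}\in\mathcal M^n$,
\[
\Reg_I(M_{1:n})\ \lesssim\ \kappa+md_x\sum_i\mu_i^2\log\Big(n+\frac{nmR\sqrt{\lambda_i}}{\mu_i}\Big)
+m\,d_x^{2/3}\Big(\sum_i\sqrt{\lambda_i}\,\mu_i^2\Big)^{2/3}|I|^{1/3}\,\TV(M_I)^{2/3}.
\]
\end{corollary}

The next lemma relates $\mu_i$ to the constants of Section~\ref{sec:prelim}. Its proof combines the classical norm bound for weighted Hankel matrices \citep[see][]{Pe03} with the trace argument that bounds an impulse response by Hankel singular values \citep{BD87}.

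\begin{lemma}\label{lem:hankel}
For each $i$, $\ \sqrt{\Gamma_i}\le\sum_k\sqrt{k+1}\,\|g_{i,k}\|\le\mu_i\le8d_x\sqrt{\Gamma_i}$.
\end{lemma}

These constants cannot be avoided on any system.

\begin{theorem}\label{thm:lb}
Let $R\ge R_0$. There are $n_0,c_0,\kappa'>0$, depending only on the system and $\mathcal M$, such that for $n\ge n_0$ and $0\le C\le c_0n$,
\[
\mathcal V_n(C)\ \ge\ \max\Big\{\tfrac18\,\Gs\log n,\ \tfrac1{21}\,\Gd^{2/3}n^{1/3}C^{2/3}\Big\}-\kappa'.
\]
For arbitrary $R>0$, the same holds with each $\Gamma_i$ replaced by $\|g_{i,0}\|^2$.
\end{theorem}

\begin{corollary}[Minimax regret of every system]\label{cor:minimax}
Let $R\ge R_0$. For all sufficiently large $n$ and all $0\le C\le c_0n$,
\[
\Gs\log n+\Gd^{2/3}n^{1/3}C^{2/3}\ \lesssim\ \mathcal V_n(C)\ \lesssim\
md_ud_x^3\,\Gs\log n+md_u^{2/3}d_x^2\,\Gd^{2/3}n^{1/3}C^{2/3}.
\]
For arbitrary $R>0$, in the same range, $\mathcal V_n(C)=\Theta(\log n+n^{1/3}C^{2/3})$ with constants depending on the system and $\mathcal M$.
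\end{corollary}

\begin{remark}
For a scalar system with $m=1$, Corollary~\ref{cor:minimax} is tight up to absolute constants. In that case \eqref{eq:Gamma} shows that $\Gamma_1$ lies between $1/8$ and $2$ times $P^2B^2\Sigma^{-1}(1-|\Acl|)^{-3}$.
\end{remark}

\begin{remark}\label{rmk:example}
Slow mixing need not make a system hard. For $\tau\ge2$, take $A=\mathrm{diag}(0,1-1/\tau)$, $B=\mathrm{diag}(1,\tau^{-5/2})$, $R_x=R_u=I$, $m=1$ and $R=2$. The first mode has $\lambda_1=2$ and $\Gamma_1=1/2$. The second has $P_{22}\le\tau$, $\lambda_2\in[1,2]$ and a closed-loop pole in $[1-2/\tau,1-1/\tau]$. Thus $\|g_{2,k}\|\le\tau^{-3/2}(1-1/\tau)^k$, which gives $\Gamma_2\le1$ and $R_0\le2$. In the range of Corollary~\ref{cor:minimax}, the regret is therefore $\log n+n^{1/3}C^{2/3}$ up to absolute constants. The delay $h$ of the earlier reduction is at least of order $\tau\log n$. Bounds obtained through it exceed the true second term by a factor of order at least $(\tau\log n)^{2/3}$.
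\end{remark}

\section{Conclusion}
We determined the minimax dynamic regret of each LQR system up to factors that depend only on $(m,d_x,d_u)$, and attained it with a proper controller. Three questions remain. The dimension factors in Corollary~\ref{cor:minimax} do not match. The two bounds meet only after a system-dependent horizon, so short horizons are not characterized. Finally, we made no attempt to reduce the number of Gaussians that the controller stores.

\appendix
\section{Brief overview of known results}\label{app:known}
\textbf{Riccati equation.} Under our assumptions $P\succ0$ exists and $\Acl$ has spectral radius below one. Completing the square gives
\begin{equation}\label{eq:ric}
\ell(x,u)+\|Ax+Bu\|_P^2=\|x\|_P^2+\|u+K_\infty x\|_\Sigma^2 .
\end{equation}

\textbf{Two elementary facts.} For $\xi\ge-1/2$ we have $e^{\xi-\xi^2}\le1+\xi$ \citep{CMS07}. If $H$ is a quadratic function with Hessian $-V\preceq0$, and $S\succ0$, then
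\begin{equation}\label{eq:gauss}
\log\int e^{H}\,d\mathcal N(\hat\theta,S)=\max_\theta\Big[H(\theta)-\tfrac12\|\theta-\hat\theta\|_{S^{-1}}^2\Big]-\tfrac12\log\det(I+SV).
\end{equation}

\textbf{The van Trees inequality} \citep{GL95}. Let $\rho$ have a $C^1$ density $\pi$ with compact support in $(-1,1)$ and $\mathcal I(\pi)=\int(\pi')^2/\pi<\infty$. Given $\rho$, observe $k\ge0$ independent signs with mean $\rho$. For every real $C^1$ function $\psi$ and every estimator $\hat\psi$,
\begin{equation}\label{eq:vt}
\E(\hat\psi-\psi(\rho))^2\ge\frac{(\E\psi'(\rho))^2}{k\,\E(1-\rho^2)^{-1}+\mathcal I(\pi)} .
\end{equation}

\section{Omitted Proofs}\label{app:proofs}
\subsection{Proof of Proposition~\ref{prop:id}}
Put $\bar x=\Acl x_t-Bq_t$ and $\eta=P(w_t+\nu_{t+1})=\sum_k(\Acl^T)^kPw_{t+k}$. Then $P\nu_t=\Acl^T\eta$ and $\ip{q_t}{B^T\eta}=\ip{v_t}{y_t}$. Since $x_{t+1}=\bar x+w_t$, \eqref{eq:ric} gives
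\begin{align*}
\ell(x_t,u_t)+\|x_{t+1}+\nu_{t+1}\|_P^2
&=\|x_t\|_P^2+\|v_t\|^2+2\ip{\bar x}{\eta}+\|w_t+\nu_{t+1}\|_P^2\\
&=\|x_t+\nu_t\|_P^2+\|v_t-y_t\|^2+c_t(w),
\end{align*}
where $c_t(w)=\|w_t+\nu_{t+1}\|_P^2-\|\nu_t\|_P^2-\|y_t\|^2$. \qed

\subsection{Proof of Theorem~\ref{thm:base}}
Assume \eqref{eq:norm} and fix the whole transcript of the game. The randomness below is used only in the analysis.

\textbf{Step 1: the total mass never grows.}
Let $x=\ip{\theta}{\phi_t}-v_t$ and $\xi=2e_t\clip(x)\in[-\frac12,\frac12]$. The concave function $2e_tx-x^2/2$ peaks at $2e_t\in[-1,1]$, so clipping $x$ does not decrease it. Hence $h_t(\theta)\le\xi-\frac12\clip(x)^2\le\xi-\xi^2$, and so $e^{h_t(\theta)}\le1+\xi$. The update in Figure~\ref{fig:base} therefore increases the total mass by at most
\[
2e_t\sum_{\rm threads}\int\clip(\ip{\theta}{\phi_t}-v_t)\,W(d\theta).
\]
The sum is nonincreasing in $v_t$ and vanishes at $v_t=a_t$. Since $e_t(v_t-a_t)\ge0$, the displayed quantity is at most zero. Restarts do not increase the mass either. There are at most $n^2$ threads, so every thread always has mass at most $n^2$.

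Number the rounds of $I$ as $0,\dots,T-1$. Fix a power of two $L\le T$, and consider the thread with this $L$ that starts with $I$. The multiples of $L$ cut $I$ into $N=\lceil T/L\rceil\le2T/L$ blocks. A block has one point of depth $0$ and at most $2^{l-1}$ points of depth $l\ge1$. Consequently
\begin{equation}\label{eq:alpha}
\sum_{s\in\text{block}}\alpha_s\le\tfrac32,\qquad
\sum_{s\in\text{block}}\alpha_s\dep(s)\le1,\qquad
\sum_{s\ge k}\alpha_se^{-(s-k)/(2L)}\lesssim1\quad\text{for all }k .
\end{equation}

\textbf{Step 2: a random comparator.}
For $s<T$ with $\dep(s)\ge1$, put $L_s=L2^{-\dep(s)}$, $I_s=[s,s+L_s)$ and $c_s=\theta_s-\theta_{s-L_s}$. Clearing the binary digits of $t$ one at a time shows that
\[
\theta_t=\theta_{L\lfloor t/L\rfloor}+\sum_{s:\,t\in I_s}c_s .
\]
This sum has at most $\dep(t)$ terms, and each is an increment within the block of $t$. At any fixed depth the increments cover disjoint time ranges, so $\sum_{\dep(s)=l}\|c_s\|\le C$.

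Let $p_s=\min\{1,\|c_s\|\sqrt{L_s/d}\}$, and let $\chi_s$ be independent Bernoulli variables with means $p_s$. Dropping the terms with $c_s=0$, define
\[
\tilde\theta_t=\theta_{L\lfloor t/L\rfloor}+\sum_{s:\,t\in I_s}\frac{\chi_s}{p_s}c_s .
\]
Then $\E\tilde\theta_t=\theta_t$. By independence,
\begin{equation}\label{eq:var}
\sum_t\E\|\tilde\theta_t-\theta_t\|^2\le\sum_{s:\,0<p_s<1}\frac{L_s\|c_s\|^2}{p_s}\le\sum_s\sqrt{dL_s}\,\|c_s\|\lesssim C\sqrt{dL}.
\end{equation}
Let $\mathcal S\subseteq\{0,\dots,T-1\}$ consist of the points of depth $0$, together with the points $s$ and $s+L_s$ for which $\chi_s=1$. The sequence $\tilde\theta$ changes only at points of $\mathcal S$. Since $\dep(s+L_s)<\dep(s)$,
\begin{equation}\label{eq:switch}
\E\sum_{s\in\mathcal S}(1+\dep(s))\le N+2\sum_{l\ge1}(1+l)2^{-l/2}C\sqrt{L/d}\lesssim N+C\sqrt{L/d}.
\end{equation}
Put $\Delta_s=\|\tilde\theta_s-\hat\theta_s\|_{\Lambda_s}$. For every $\theta$ we have $\|\theta-\hat\theta_s\|_{\Lambda_s}^2=Q_s(\theta)-\min Q_s\le Q_s(\theta)$. Each $c_s/p_s$ has norm at most $2b\sqrt d$, so $\|\tilde\theta_s\|\le3nb\sqrt d$ and $\Delta_s^2\le25n^3b^2d$. Thus $j_s:=\lceil\log_2(1+\Delta_s^2/d)\rceil\le J$.

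\textbf{Step 3: the cost of the restarts.}
Fix a realization of the $\chi_s$. The set $\mathcal S$ cuts $I$ into segments $[s,s')$. Unrolling the recursion and keeping a single term, the final mass of the thread is at least
\[
\prod_{s\notin\mathcal S}(1-\alpha_s)\ \prod_{[s,s')}\alpha_s\,2^{-j_s-1}\int\exp\Big(\sum_{t\in[s,s')}h_t\Big)\,d\mathcal N(\hat\theta_s,2^{j_s}\Lambda_s^{-1}).
\]
The first product is at least $e^{-N}$, because each $\alpha_s$ in it is at most $1/4$ and these values sum to at most $N/2$. Let $V=\sum_{t\in[s,s')}\phi_t\phi_t^T$. By \eqref{eq:gauss} and $2^{-j_s}\Delta_s^2\le d$, the logarithm of the integral is at least
\[
\sum_{t\in[s,s')}h_t(\tilde\theta_t)-\frac d2-\frac{dj_s\log2}2-\frac12\log\frac{\det(\Lambda_s+V)}{\det\Lambda_s}.
\]
We have $\Lambda_s+V\preceq e^{(s'-s)/L}\Lambda_{s'}$. The logarithms of the determinant ratios therefore sum to at most $dT/L+d\log(1+nb^2)$.

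Next, $j_s\lesssim1+\log(1+\Delta_s/\sqrt d)$. The inequality $\log y\le\log(1/\alpha_s)+\alpha_sy$ then gives $j_s\lesssim1+\dep(s)+\alpha_s\Delta_s/\sqrt d$. Comparing with the mass bound $n^2$, we obtain
\begin{equation}\label{eq:path}
\sum_th_t(\tilde\theta_t)\lesssim d\log(nb)+dN+d\sum_{s\in\mathcal S}(1+\dep(s))+\sqrt d\sum_{s=0}^{T-1}\alpha_s\Delta_s .
\end{equation}

\textbf{Step 4: the quality of the warm starts.}
Since $\|\Lambda_s\|_{\rm op}\le1+L\le2L$,
\[
\Delta_s\le\sqrt{2L}\,\|\tilde\theta_s-\theta_s\|+\sqrt{Q_s(\theta_s)} .
\]
We have $\E\|\chi_sc_s/p_s-c_s\|\le2\|c_s\|$. So $\E\|\tilde\theta_s-\theta_s\|$ is at most $2\dep(s)$ times the path length within the block of $s$. By \eqref{eq:alpha}, $\sum_s\alpha_s\E\|\tilde\theta_s-\theta_s\|\le2C$.

For the second term, note that $|\ip{\theta_s}{\phi_t}-v_t|\le|\delta_t|+\sum_{t<k\le s}\|\theta_k-\theta_{k-1}\|$. Minkowski's inequality gives
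\[
\sqrt{Q_s(\theta_s)}\le1+\Big(\sum_{t<s}e^{-(s-t)/L}\delta_t^2\Big)^{1/2}+\sqrt L\sum_{1\le k\le s}e^{-(s-k)/(2L)}\|\theta_k-\theta_{k-1}\| .
\]
Let $Y=\sum_t\delta_t^2$. Summing with weights $\alpha_s$, and using \eqref{eq:alpha} and Cauchy--Schwarz, we get
\begin{equation}\label{eq:warm}
\E\sum_s\alpha_s\Delta_s\lesssim N+\sqrt{NY}+C\sqrt L .
\end{equation}

\textbf{Step 5: conclusion.}
Unbiasedness gives $h_t(\theta_t)\le\E h_t(\tilde\theta_t)+\frac12\E\|\tilde\theta_t-\theta_t\|^2$. By \eqref{eq:var}--\eqref{eq:warm},
\[
\sum_th_t(\theta_t)\lesssim d\log(nb)+dN+C\sqrt{dL}+\sqrt{dNY}.
\]
The quantity to be bounded equals $\sum_th_t(\theta_t)-Y/2$, and $c\sqrt{dNY}-Y/2\le c^2dN/2$. Hence, for every power of two $L\le T$,
\[
\sum_t(2e_t\delta_t-\delta_t^2)\lesssim d\log(nb)+dT/L+C\sqrt{dL}.
\]
Let $L_*=(\sqrt d\,T/C)^{2/3}\in(0,\infty]$. If $L_*\ge1$, take the largest power of two $L\le\min\{L_*,T\}$. The bound becomes $d\log(nb)+(dC)^{2/3}T^{1/3}$. If $L_*<1$, the left side is at most $\sum_te_t^2\le T\le(dC)^{2/3}T^{1/3}$. Undoing the rescaling proves the theorem. \qed

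\subsection{Proof of Theorem~\ref{thm:delay}}
We first check that each copy plays a valid one-sided game. It receives the feedback for round $t$ before its next turn, in round $t+2^l$. Also $|v_t[i]|\le b_iX$ and $|e_t^{i,l}|\le r_{i,l}$. If $v_t[i]>a_t^{i,l}$, then $\varsigma_t^{i,l}=1$ and so $e_t^{i,l}\ge0$. If $v_t[i]<a_t^{i,l}$, then $\varsigma_t^{i,l}=-1$ and so $e_t^{i,l}\le0$.

Let $\delta_t=\Theta_t\phi_t-v_t$. By \eqref{eq:kkt} and $\sum_l\beta_{i,l}\le1$,
\[
\|v_t-y_t\|^2-\|\Theta_t\phi_t-y_t\|^2=2\ip{y_t-v_t}{\delta_t}-\|\delta_t\|^2
\le\sum_{i,l}\beta_{i,l}\big(2e_t^{i,l}\delta_t[i]-\delta_t[i]^2\big).
\]
Fix $(i,l)$. Suppose that its copies act $T_1,\dots,T_{2^l}$ times in $I$. By concavity, $\sum_jT_j^{1/3}\le2^{2l/3}|I|^{1/3}$. Each copy faces a subsequence of row $i$, whose path length is at most $C_i$. Theorem~\ref{thm:base} gives
\[
\sum_{t\in I}\big(2e_t^{i,l}\delta_t[i]-\delta_t[i]^2\big)\lesssim
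2^lr_{i,l}^2\,d\log\Big(n+\frac{nb_iX}{r_{i,l}}\Big)+\big(2^lr_{i,l}^2\,dXC_i\big)^{2/3}|I|^{1/3}.
\]
Here $2^lr_{i,l}^2=4\mu_i^2$ for every $l$, and $r_{i,l}\ge\mu_i/\sqrt n$. Summing with the weights $\beta_{i,l}$ finishes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:lqr}}
The disturbance $w_{t+k}$ can be computed at the start of round $t+k+1$, so every installment arrives on time. Both the controller and the comparator have $\|q_t\|\le mR$. Since $\Acl$ is stable, $\|x_t+\nu_t\|_P^2\le\kappa/2$ along both trajectories, for a constant $\kappa$ that depends only on the system and $\mathcal M$. By Proposition~\ref{prop:id}, $\Reg_I$ is at most $\kappa$ plus the regression regret on $I$.

Apply Theorem~\ref{thm:delay} with $d=md_x$, $X=\sqrt m$ and $b_i=R\sqrt{m\lambda_i}$. The path lengths are $C_i=\sqrt{\lambda_i}\,C_i'$, where $C_i'=\sum_t\|o_i^T(M_t-M_{t-1})\|$. Minkowski's inequality gives $\sum_i(C_i')^2\le\TV(M_I)^2$. H\"older's inequality then gives
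\[
\sum_i(\sqrt{\lambda_i}\,\mu_i^2C_i')^{2/3}\le\Big(\sum_i\sqrt{\lambda_i}\,\mu_i^2\Big)^{2/3}\TV(M_I)^{2/3},
\]
which proves the claim. \qed

\subsection{Proof of Lemma~\ref{lem:hankel}}
Drop the index $i$, and let $S=\sum_k\sqrt{k+1}\|g_k\|$. The definition of $\mu$ gives $S\le\mu\le\sqrt2S$. For $|z|<1$,
\[
(1-|z|^2)(k+1)|z|^{2k}\le(1-|z|^2)\sum_{j\le k}|z|^{2j}\le1,
\]
and hence $\sqrt\Gamma\le S$. It remains to show that $S\le4\sqrt2\,d_x\sqrt\Gamma$.

Let $\mathcal H$ be a finite section of the matrix with $d_x\times1$ blocks $\mathcal H_{jk}=(j+1)^{1/4}(k+1)^{1/4}g_{j+k}$, for $j,k\ge0$. Its rank is at most $d_x$, because $g_{j+k}=(P\Acl^j)(\lambda^{-1/2}\Acl^kBo)$.

Take real unit vectors $x=(x_j)$ and $x'=(x_k')$, with $x_j\in\R^{d_x}$. Put $p(z)=\sum_j(j+1)^{1/4}x_jz^j$ and $q(z)=\sum_k(k+1)^{1/4}x_k'z^k$. Let $dA$ be the uniform probability measure on the unit disc. Then $\int\bar z^jz^k\,dA=\mathbf 1\{j=k\}/(k+1)$, so
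\[
x^T\mathcal Hx'=\int F'(\bar z)^Tp(z)\,q(z)\,dA\le\sqrt\Gamma\int\frac{\|p(z)\|\,|q(z)|}{\sqrt{1-|z|^2}}\,dA .
\]
The monomials are also orthogonal for the weight $(1-|z|^2)^{-1/2}$. Their squared norms are $\omega_j=\int_0^1s^j(1-s)^{-1/2}ds$. We have $\omega_0=2$ and $\omega_{j+1}/\omega_j=\frac{j+1}{j+3/2}\le\sqrt{\frac{j+1}{j+2}}$, so $\omega_j\le2/\sqrt{j+1}$. Cauchy--Schwarz now gives $\|\mathcal H\|_{\rm op}\le2\sqrt\Gamma$. The nuclear norm of $\mathcal H$ is therefore at most $2d_x\sqrt\Gamma$.

A matrix that has vectors of norm at most one on a single block diagonal, and zeros elsewhere, has operator norm at most one. Pairing $\mathcal H$ with such matrices shows that $\sum_j\|\mathcal H_{jj}\|$ and $\sum_j\|\mathcal H_{j,j+1}\|$ are each at most $2d_x\sqrt\Gamma$. Finally,
\[
\sqrt{2j+1}\,\|g_{2j}\|\le\sqrt2\,\|\mathcal H_{jj}\|,\qquad
\sqrt{2j+2}\,\|g_{2j+1}\|\le\sqrt2\,\|\mathcal H_{j,j+1}\| .
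\]
Letting the section grow gives $S\le4\sqrt2\,d_x\sqrt\Gamma$. \qed

\subsection{Proof of Theorem~\ref{thm:lb}}
In this proof, $O(\cdot)$ hides constants that depend on the system and $\mathcal M$, but not on $n$, $C$ or the controller.

Fix $i$ with $g_{i,0}\ne0$. For any other $i$ we have $Bo_i=0$ and $\Gamma_i=0$. For the first claim, let $z_*$ attain the maximum in \eqref{eq:Gamma}. For the second claim, let $z_*=0$. If $d_x=1$, we may take $z_*$ real, since $F_i'(z)$ is then a multiple of $(1-z\Acl)^{-2}$. Write $z_*=\rho_*\omega$ with $\rho_*\in[0,1)$ and $|\omega|=1$, taking $\omega=1$ if $z_*=0$. In both cases $\rho_*R_0<R$.

\textbf{Step 1: the disturbances.}
Suppose first that $d_x\ge2$. Choose orthonormal $f_1,f_2\in\R^{d_x}$ whose span contains the real and imaginary parts of $F_i'(z_*)$, and put $f=f_1-\sqrt{-1}\,f_2$. Then $|f^TF_i'(z_*)|^2+|\bar f^TF_i'(z_*)|^2=2\|F_i'(z_*)\|^2$. After changing the sign of $f_2$ if needed, $|f^TF_i'(z_*)|\ge\|F_i'(z_*)\|$. Let $\zeta_0$ be uniform on the unit circle. If $d_x=1$, put $f=1$ and $\zeta_0=1$ instead. Define
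\[
\Phi(\rho)=f^TF_i(\rho\omega),\qquad
G=(1-\rho_*^2)|\Phi'(\rho_*)|^2\ \ge\ (1-|z_*|^2)\|F_i'(z_*)\|^2 .
\]
It suffices to prove the lower bounds $\frac G8\log n-O(1)$ and $\frac1{21}(\sqrt{\lambda_i}\,G)^{2/3}n^{1/3}C^{2/3}-O(1)$.

Given $\rho\in(-1,1)$ with $|\rho|R_0<R$, let $\epsilon_1,\epsilon_2,\dots$ be independent signs with mean $\rho$, independent of $\zeta_0$. Set
\[
\zeta_t=\epsilon_t\,\omega\,\zeta_{t-1},\qquad w_t=\re(\zeta_tf)\qquad(t\ge1).
\]
Each $w_t$ is a unit vector. Let $\E_{t-1}$ denote expectation given $\rho$, $\zeta_0$, $\epsilon_{1:t-1}$ and the controller's random seed. Put $\hat y_t=\E_{t-1}y_t$. Since $\E_{t-1}\zeta_{t+k}=(\rho\omega)^{k+1}\zeta_{t-1}$,
\begin{equation}\label{eq:yhat}
\hat y_t[i]=\re(\Phi(\rho)\zeta_{t-1}).
\end{equation}
Let $\Omega$ be the linear map that sends $\re(\zeta f)$ to $\re(\rho\omega\zeta f)$ and vanishes on the orthogonal complement of these vectors. Its norm is $|\rho|$, and $\E_{t-1}w_{t+k}=\Omega^{k+1}w_{t-1}$ for $t\ge2$. Let $M^\rho$ have first block $\sum_k\Sigma^{-1}B^T(\Acl^T)^kP\,\Omega^{k+1}$ and all other blocks zero. Its norm is at most $|\rho|R_0<R$, so $M^\rho\in\mathcal M$. It predicts exactly $\hat y_t$ in every round $t\ge2$.

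\textbf{Step 2: the end of the horizon.}
An improper controller may let its final state grow, so the boundary term needs care. We may assume that $\E\|v_t\|^2<\infty$ for all $t\le n$, since otherwise the expected cost is infinite. Let $v_t^M$ be the prediction of the comparator, and put $\delta_t=v_t-\hat y_t$.

Choose $\varepsilon\in(0,1)$ with $R_x\succeq2\varepsilon P$. Then $\ell(x_n,u_n)\ge\varepsilon\|x_n+\nu_n\|_P^2-O(1)$, while $\ell(x_n^M,u_n^M)=O(1)$. Summing Proposition~\ref{prop:id} over $t<n$ gives
\[
\Reg_{[n]}\ge\sum_{t<n}\big(\|v_t-y_t\|^2-\|v_t^M-y_t\|^2\big)-(1-\varepsilon)\|x_n+\nu_n\|_P^2-O(1).
\]
By linearity, $x_n+\nu_n=\xi_0+\xi_1+\xi_2$. Here $\xi_0=O(1)$ is the value obtained by always predicting $\hat y_t$. The vectors $\xi_1$ and $\xi_2$ are the responses of the undisturbed closed loop to $(\delta_t)_{t\le n/2}$ and to $(\delta_t)_{n/2<t<n}$.

Proposition~\ref{prop:id} with $w=0$ gives $\|\xi_2\|_P^2\le\sum_{n/2<t<n}\|\delta_t\|^2$. By stability, $\|\xi_1\|_P^2\le\frac\varepsilon4\sum_{t\le n/2}\|\delta_t\|^2$ for large $n$. Moreover,
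\[
(1-\varepsilon)\|\xi_0+\xi_1+\xi_2\|_P^2\le\|\xi_2\|_P^2+\tfrac2\varepsilon\|\xi_1\|_P^2+\tfrac2\varepsilon\|\xi_0\|_P^2 .
\]
Causality gives $\E\|v_t-y_t\|^2=\E\|\delta_t\|^2+\E\|\hat y_t-y_t\|^2$. So for every comparator, even one chosen in hindsight,
\begin{equation}\label{eq:master}
\E\Reg_{[n]}\ge\frac12\sum_{t\le n/2}\E\|\delta_t\|^2+\sum_{t=2}^{n-1}\E\big(\|\hat y_t-y_t\|^2-\|v_t^M-y_t\|^2\big)-O(1).
\end{equation}
The constant is uniform in $\rho$.

\textbf{Step 3: the logarithmic term.}
Draw $\rho$ from a density $\pi$ as in \eqref{eq:vt}, supported close to $\rho_*$. By continuity, we can choose $\pi$ so that $|\rho|R_0<R$ on its support and
\[
|\E\Phi'(\rho)|^2\big/\E(1-\rho^2)^{-1}\ge G/2 .
\]
Use the constant comparator $M^\rho$. The second sum in \eqref{eq:master} is then zero.

Condition on $\zeta_0$ and the seed. By \eqref{eq:yhat}, $|\delta_t[i]|$ is the error of $\epsilon_1\cdots\epsilon_{t-1}v_t[i]$ as an estimator of $\re(\Phi(\rho)\omega^{t-1}\zeta_0)$ from $t-1$ signs. Apply \eqref{eq:vt} and average over $\zeta_0$. For $d_x\ge2$ we have $\E\re(c\zeta_0)^2=|c|^2/2$ for every complex $c$, and for $d_x=1$ all quantities are real. In both cases
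\[
\E\,\delta_t[i]^2\ge\frac{|\E\Phi'(\rho)|^2/2}{(t-1)\E(1-\rho^2)^{-1}+\mathcal I(\pi)} .
\]
Substituting into \eqref{eq:master} gives $\mathcal V_n(C)\ge\mathcal V_n(0)\ge\frac G8\log n-O(1)$.

\textbf{Step 4: the gain on one block.}
Now fix $\rho=\rho_*$ and write $\Phi'=\Phi'(\rho_*)$. Take $N=\lfloor(n-2)/L\rfloor$ disjoint blocks $\mathcal B_j\subseteq[2,n-1]$ of $L$ consecutive rounds. Let $\psi_t=\re(\Phi'\zeta_{t-1})$. For $t\ge2$ we have $\psi_t=\ip{a}{w_{t-1}}$, for a fixed vector $a$ with $\|a\|=|\Phi'|$. Put $\bar\epsilon_j=\frac1L\sum_{s\in\mathcal B_j}(\epsilon_s-\rho)$.

Suppose that on $\mathcal B_j$ we add $\bar\epsilon_j\lambda_i^{-1/2}o_ia^T$ to the first block of $M^\rho$. This adds $\bar\epsilon_j\psi_t$ to coordinate $i$ of the prediction and leaves the other coordinates unchanged. It lowers the square loss on the block by
\[
U_j=2\bar\epsilon_jZ_j-\bar\epsilon_j^2\sum_{t\in\mathcal B_j}\psi_t^2,\qquad
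Z_j=\sum_{t\in\mathcal B_j}\psi_t\,(y_t[i]-\hat y_t[i]).
\]
In each summand of $Z_j$, the signs before round $t$ cancel. Thus
\begin{gather*}
Z_j=\sum_{k\ge0}\sum_{t\in\mathcal B_j}c_{t,k}\,(\epsilon_t\cdots\epsilon_{t+k}-\rho^{k+1}),\\
c_{t,k}=\re(\Phi'\omega^{t-1}\zeta_0)\,\re(f^Tg_{i,k}\,\omega^{t+k}\zeta_0).
\end{gather*}
The coefficients depend only on $\zeta_0$. They satisfy $|c_{t,k}|=O(\|g_{i,k}\|)$ and $\sum_k(k+1)\rho^kc_{t,k}=\psi_t^2$.

The covariance of $\epsilon_s$ with $\epsilon_t\cdots\epsilon_{t+k}$ is $(1-\rho^2)\rho^k$ if $t\le s\le t+k$, and zero otherwise. For each $k$, all but at most $k$ rounds $t\in\mathcal B_j$ have $[t,t+k]\subseteq\mathcal B_j$. Since $\sum_k(k+1)^2\|g_{i,k}\|<\infty$,
\[
\E[\bar\epsilon_jZ_j\mid\zeta_0]=\frac{1-\rho^2}L\Big(\sum_{t\in\mathcal B_j}\psi_t^2+O(1)\Big).
\]
Together with $\E\bar\epsilon_j^2=(1-\rho^2)/L$ and $\E\psi_t^2\ge|\Phi'|^2/2$, this gives
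\begin{equation}\label{eq:gain}
\E U_j\ge G/2-O(1/L).
\end{equation}
For fixed $k$ and $\zeta_0$, the inner sum in $Z_j$ splits into $k+1$ sums of independent, centered, bounded terms. Its $L^4$ norm is therefore $O((k+1)\|g_{i,k}\|\sqrt L)$. Hence $\E Z_j^4=O(L^2)$. Also $\E\bar\epsilon_j^4=O(L^{-2})$, and so $\E U_j^2=O(1)$.

\textbf{Step 5: feasibility and the path budget.}
Let $\mathcal E_j$ be the event that
\[
\frac{|\bar\epsilon_j|\,|\Phi'|}{\sqrt{\lambda_i}}\le R-\rho R_0
\qquad\text{and}\qquad
\sum_{j'=1}^N|\bar\epsilon_{j'}|\le2N\sqrt{\frac{1-\rho^2}L}.
\]
The $\bar\epsilon_{j'}$ are independent, so Chebyshev's inequality gives $\Pr(\mathcal E_j^c)=O(1/L+1/N)$. Let the comparator use the perturbed policy on $\mathcal B_j$ when $\mathcal E_j$ holds, and $M^\rho$ in all other rounds. For every realization, it lies in $\mathcal M^n$ and
\[
\TV(M_{1:n})\le4N\sqrt{G/(\lambda_iL)}\le4n\sqrt{G/\lambda_i}\;L^{-3/2}.
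\]
By \eqref{eq:gain} and Cauchy--Schwarz, there is $L_0=O(1)$, with $L_0\ge1$, such that $\E[U_j\mathbf 1_{\mathcal E_j}]\ge G/4$ whenever $L,N\ge L_0$.

The case $C=0$ is covered by Step 3. For $C>0$, put $L_1=(4n/C)^{2/3}(G/\lambda_i)^{1/3}$ and $L=\lceil L_1\rceil$. Then $\TV(M_{1:n})\le C$. Choose $c_0$ so that $C\le c_0n$ implies $L_1\ge L_0$. If $N\ge L_0$, then \eqref{eq:master} gives $\mathcal V_n(C)\ge NG/4-O(1)$. If $N<L_0$, the same inequality follows from Step 3. Since $N\ge n/(2L_1)-3$,
\[
\mathcal V_n(C)\ge\frac{(\sqrt{\lambda_i}\,G)^{2/3}n^{1/3}C^{2/3}}{8\cdot4^{2/3}}-O(1).
\]
We have $8\cdot4^{2/3}<21$. Maximizing over $i$ completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:minimax}}
For the upper bound, insert $\mu_i^2\le64d_x^2\Gamma_i$ into the coefficients in Corollary~\ref{cor:lqr}. For large $n$, each logarithm there is at most $2\log n$, and $\kappa\le\Gs\log n$. For the lower bound, the maximum in Theorem~\ref{thm:lb} is at least the average of its two terms, and $\kappa'\le\frac1{32}\Gs\log n$ for large $n$. The statement for arbitrary $R$ follows in the same way from the second claim of Theorem~\ref{thm:lb}, since $g_{i,0}\neq0$ for some $i$. \qed

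\end{document}
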